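# Joint Communication and Localization of Randomly Placed Targets in MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-antenna transmitter sends a message to a user while a sensor, which knows the codeword, locates a known number $K\ge2$ of point targets. Each target has a scalar location, drawn independently from a Lipschitz density on a compact interval, and an unknown complex Gaussian gain. These stay fixed over the block of $N$ symbols. Under a linear independence condition on the array, we show that the mean square error (MSE) of the locations cannot decay as $1/N$. The optimal decay is $N^{-\lambda}$, with $\lambda=2/3$ for $K=2$ and $\lambda=(m+1)/(3m-1)$ for $K\ge3$, where $m$ is the largest odd integer not exceeding $K$. For $K=3,4$ this holds up to logarithmic factors. For $K=2$ and every $K\ge5$ we identify the leading constant and obtain the exact capacity-MSE function. It is a convex program in which higher derivatives of the array response replace the Fisher information.

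## I. Introduction

In joint communication and sensing (JCAS), one waveform carries data and probes the environment. Yılmaz, Lampel, Joudeh and Caire [1] characterized the resulting trade-off for MIMO channels with a random parameter that is fixed over the block. Under regularity conditions, the MSE behaves as $\Delta/N$, where $\Delta$ is an expected Cramér-Rao bound (ECRB). Their model allows the parameter to describe several targets, and they name multiple targets as a direction for further work.

The standard multi-target model, however, is not regular. If two targets with unknown gains are a distance $g$ apart, the derivative of the echo in either location is within $O(g)$ of the span of the two responses. The Cramér-Rao bound (CRB) is therefore at least of order $g^{-2}$, and its expectation is infinite for independently placed targets. The ECRB then tells us neither how fast the MSE decays nor which waveform to send.

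*Goal and considered setting:* We answer these questions for point targets described by one coordinate, such as an angle or a delay. We keep the channel, the coding requirements and the Bayesian viewpoint of [1].

*Separated vs. randomly placed targets:* Assuming a minimum separation removes exactly the scenes that dominate the error. Without it, targets may form nested clusters of any sizes, and gains may be small or nearly cancel. The sensor may even attribute a target to the wrong cluster. The main task is to find which of these events determines the MSE.

*Overview and contribution:* Theorem 1 gives the MSE exponent for every $K\ge2$:

| $K$ | 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\lambda$ | 2/3 | 1/2 | 3/7 | 2/5 | 5/13 | $\to1/3$ |

For $K=2$ and $K\ge5$, it also gives the leading constant as an explicit functional of the input covariance, times a number that depends only on $K$. In particular, it determines the high-SNR Bayes risk of classical line spectrum estimation under this prior. Theorem 2 gives the capacity-MSE function for the same values of $K$. For $K=3,4$ we show that a logarithmic factor is present, but we do not determine its power or the trade-off.

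*Related work:* The fixed-parameter Bayesian formulation is due to Seo [2] and, for MIMO channels, to [1]. Both rest on the asymptotic tightness of the ECRB [3]. Our coding argument follows [1].

The growth of the CRB for close sources is classical [4], [5]. Batenkov, Goldman and Yomdin [6] found the minimax error for an approximately uniform cluster of $p$ sources, whose resolution scale is the noise level to the power $1/(2p-1)$. Akinshin, Goldman and Yomdin [7] showed that errors spread along sets on which the low moments are constant. Wax and Ziskind [8] showed that about $3K/2$ samples identify $K$ sources with generic complex gains. He, Liu and Wang [9] studied how two-point resolution depends on the relative phase.

The closest work is that of Wen, Lu, Jiang and Chui [10]. They determine the order of the Bayes risk for closely spaced sources and match it with a capped CRB. Their results for uniform phases already distinguish odd from even $K$. Here no cluster is prescribed, so all cluster patterns and scales compete, and we obtain the limit of the normalized risk as well as its order. To our knowledge, the exponents above and this limit are new. We organize the scales by a cluster tree, as Heinrich and Kahn [11] do for finite mixtures.

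*Notation:* The constants $c,C>0$ may change from line to line and never depend on $N$. We write $a\asymp b$ if $cb\le a\le Cb$, and $|\cdot|$ for the Euclidean norm. Logarithms are natural.

## II. Problem Setting

### A. Signal model

For inputs $\mathbf x_n\in\mathbb C^M$, the user and the $T$-antenna sensor receive

$$
\mathbf y_n=\mathbf H\mathbf x_n+\mathbf u_n,\qquad 
\mathbf z_n=\mathbf G\mathbf x_n+\mathbf w_n,\qquad 
\mathbf G=\sum_{k=1}^K\alpha_k\Psi(\theta_k).
$$

The noises are independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors, and $\mathbf H$ and $K$ are known. The *scene* $s=(\boldsymbol\theta,\boldsymbol\alpha)$ is fixed over the block. We assume the following throughout.

**(A1)** The locations $\theta_1<\dots<\theta_K$ are the order statistics of $K$ independent draws from a Lipschitz density $f$ on a compact interval $\Theta$. The gains $\alpha_k$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the locations.

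**(A2)** The response $\Psi:\Theta\to\mathbb C^{T\times M}$ is $C^\infty$. Put $\Psi_j=\Psi^{(j)}/j!$. For distinct $x_i\in\Theta$ and multiplicities $n_i$ with $\sum_i n_i\le2K$, the matrices $\Psi_j(x_i)$, $0\le j<n_i$, are linearly independent.

Section VI verifies (A2) for uniform linear arrays and OFDM.

### B. Encoding, decoding, and estimation

A scheme has $M_N$ codewords, each with empirical covariance $\hat{\mathbf Q}=\frac1N\sum_n\mathbf x_n\mathbf x_n^{\mathsf H}$ of trace at most $P$. Its maximal decoding error probability is $\varepsilon_N$. The sensor forms $\hat{\boldsymbol\theta}$ from $\mathbf z^N$ and the codeword. The sensing risk $\xi_N$ is the maximum over codewords of $\mathbb E|\boldsymbol\theta-\hat{\boldsymbol\theta}|^2$. This is the weighted risk of [1], with zero weight on the gains.

### C. Asymptotic rate-MSE trade-off

For $K\ge3$, let $m$ be the largest odd integer not exceeding $K$, and put

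$$
r=\frac{3m-1}2,\qquad \lambda=\frac{m+1}{3m-1}.
$$

For $K=2$, put $r=3$ and $\lambda=2/3$.

**Definition 1.** A pair $(R,\Delta)$ of nonnegative reals is achievable if, for every $\epsilon>0$ and all large $N$, some scheme has

$$
\varepsilon_N\le\epsilon,\qquad \tfrac1N\log M_N\ge R-\epsilon,\qquad N^\lambda\xi_N\le\Delta+\epsilon .
$$

The capacity-MSE function $C(\Delta)$ is the largest such $R$.

## III. Main Result

### A. Preliminaries

For $\mathbf S\succeq0$, let $\mathrm{mmse}(\mathbf S)$ be the minimum MSE for estimating $\boldsymbol\theta$ from $\mathbf G\mathbf S^{1/2}+\mathbf W$, where $\mathbf W$ has i.i.d. $\mathcal{CN}(0,1)$ entries. By sufficiency, the least risk with a given codeword is $\mathrm{mmse}(N\hat{\mathbf Q})$. This function is non-increasing in $\mathbf S$, since the observation for a smaller matrix can be simulated by applying a contraction and adding noise.

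Write $\|\mathbf B\|_{\mathbf Q}^2=\operatorname{tr}(\mathbf B\mathbf Q\mathbf B^{\mathsf H})$. The energy of the $j$-th derivative that lower derivatives cannot explain is

$$
\kappa_j(\theta|\mathbf Q)=\min_{c_i\in\mathbb C}\Big\|\Psi_j(\theta)-\sum_{i<j}c_i\Psi_i(\theta)\Big\|_{\mathbf Q}^2 .
$$

In the presence of a further target at $\theta_o$, we use

$$
\tilde\kappa(\theta,\theta_o,\varphi|\mathbf Q)=\min_{c_i,c_o\in\mathbb C,\ \rho\in\mathbb R}\Big\|\Psi_r(\theta)-\sum_{i<r}c_i\Psi_i(\theta)-c_o\Psi(\theta_o)-\rho e^{\mathrm i\varphi}\Psi_1(\theta_o)\Big\|_{\mathbf Q}^2 .
$$

With the convention $0\cdot\infty=0$, define

$$
d(\mathbf Q)=
\begin{cases}
\displaystyle C_2\int f(\theta)^2\,\kappa_2^{-1/2}\kappa_3^{-1/6}\,d\theta, & K=2,\\[2mm]
\displaystyle C_K\int f(\theta)^K\,\kappa_r^{-\lambda}\,d\theta, & K\ge5\text{ odd},\\[2mm]
\displaystyle KC_{K-1}\iint\!\int_0^{2\pi} f(\theta)^{K-1}f(\theta_o)\,\tilde\kappa^{-\lambda}\,\frac{d\varphi}{2\pi}\,d\theta\,d\theta_o, & K\ge6\text{ even}.
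\end{cases}
\tag{1}
$$

The numbers $C_2,C_5,C_7,\dots$ are the Bayes risks of fixed experiments defined in Section IV-D. They are positive and finite, and do not depend on $f$, $\Psi$ or $\mathbf Q$.

**Lemma 1.** *The function $d$ is convex, non-increasing, lower semicontinuous, and homogeneous of degree $-\lambda$.*

The proof is in Appendix A.

### B. Result and insights

**Theorem 1.** *Assume (A1) and (A2), and let $\mathbf Q\succ0$. If $K=2$ or $K\ge5$, then $0<d(\mathbf Q)<\infty$ and*

$$
\mathrm{mmse}(N\mathbf Q)=d(\mathbf Q)\,N^{-\lambda}\big(1+O(N^{-c})\big).
$$

*If $K\in\{3,4\}$, then for all large $N$,*

$$
cN^{-1/2}\log N\le \mathrm{mmse}(N\mathbf Q)\le N^{-1/2}(\log N)^C .
$$

**Theorem 2.** *Assume (A1) and (A2), and let $K=2$ or $K\ge5$. Then*

$$
C(\Delta)=\max\big\{\log\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^{\mathsf H}):\ \mathbf Q\succeq0,\ \operatorname{tr}\mathbf Q\le P,\ d(\mathbf Q)\le\Delta\big\}.
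\tag{2}
$$

*If no $\mathbf Q$ is feasible, then no pair $(R,\Delta)$ is achievable.*

*1) Origin of the exponents:* Let $\sigma=N^{-1/2}$. A cluster of $m$ targets has $3m$ real parameters. Its complex moments of orders $0,\dots,r-1$ supply $3m-1$ real numbers, so the sensor also needs moment $r$. For a cluster of width $\delta$, that moment is lost in the noise when $\delta^r\approx\sigma$. Such a cluster has probability of order $\delta^{m-1}$ and causes a squared error of order $\delta^2$. The product is $N^{-\lambda}$. For $K=2$, the dominant scenes have both gap and relative phase (modulo $\pi$) of order $\sigma^{1/3}$.

*2) Trade-off:* By Lemma 1, (2) is a convex program. Gaussian input distributions attain the whole curve, as in [1], but the covariance is chosen by a different criterion. For odd $K\ge5$, the prior enters through $f^K$, and the relevant derivative has order $(3K-1)/2$.

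*3) The $1/N$ scale:* Every codeword has $\hat{\mathbf Q}\preceq P\mathbf I$. Theorem 1 thus gives $N\xi_N\to\infty$ for every sequence of schemes and every $K\ge2$.

**Remark 1.** These asymptotics hold for fixed $K$ and a fixed array, and they are driven by rare scenes. We do not estimate the block-length at which they take over.

## IV. Proof of Theorem 1

### A. Bayesian MMSE estimation and dominant scenes

Put

$$
\sigma=N^{-1/2},\qquad L=\log(1/\sigma),\qquad \beta=2\lambda,\qquad \delta=\sigma^{1/r}.
$$

Let $\psi=\operatorname{vec}(\Psi\mathbf Q^{1/2})$ and $\psi_j=\psi^{(j)}/j!$. A scene defines the functional $\mu(\phi)=\sum_k\alpha_k\phi(\theta_k)$, and the observation is $\mathbf z=\sigma^{-1}\mu(\psi)+\mathbf w$. For a functional $\nu$, put $\|\nu\|=|\nu(\mathbf e)|$, where $\mathbf e(x)=(1,x,\dots,x^{2K-1})$.

**Lemma 2.** *Let $\nu(\phi)=\sum_i\sum_{j<n_i}c_{ij}\phi^{(j)}(x_i)$, with $x_i\in\Theta$ and $\sum_in_i\le2K$. Then, uniformly in the points, $|\nu(\psi)|\asymp\|\nu\|$ and $|\nu(\phi)|\le C\|\phi\|_{C^{2K}}\|\nu\|$.*

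*Proof.* List the points with multiplicity and extend the list to $x_0,\dots,x_{2K-1}$. Expand $\nu(\phi)=\sum_jc_j\,\phi[x_0,\dots,x_j]$ in divided differences. Those of $\psi$ are continuous on the compact set $\Theta^{2K}$ and linearly independent by (A2). Hence $|\nu(\psi)|\asymp|(c_j)|$. The same holds for $\mathbf e$. Finally, each divided difference of $\phi$ is at most $C\|\phi\|_{C^{2K}}$. ∎

Let $s'$ be a draw from the posterior, conditionally independent of $s$ given $\mathbf z$. Primes refer to this scene, and $h=\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty$. Both scenes follow the prior, and

$$
\mathrm{mmse}(N\mathbf Q)=\tfrac12\mathbb E|\boldsymbol\theta-\boldsymbol\theta'|^2\asymp\mathbb E h^2 .
$$

Call an event $\mathcal E$ *negligible* if $\mathbb E[h^2;\mathcal E]=O(\sigma^{\beta+c})$ for some $c>0$.

Let $\mathcal T$ be the event that all gains in both scenes, and both noise vectors $\mathbf w$ and $\mathbf w'=\mathbf z-\sigma^{-1}\mu'(\psi)$, have norm at most $L$. Its complement has probability smaller than every power of $\sigma$. By Lemma 2,

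$$
\|\mu-\mu'\|\le C\sigma L\quad\text{on }\mathcal T. \tag{3}
$$

The next lemma is the main step. It is proved in Appendices B to D.

**Lemma 3.** *If $K\in\{3,4\}$, then $\mathbb Eh^2\le\sigma L^C$ for small $\sigma$. Otherwise, fix a small $\epsilon_0>0$ and put $\Lambda_0=\sigma^{-\epsilon_0}$. Outside a negligible event, $h\le\Lambda_0\delta$ and both scenes have the following property.*

- *If $K\ge5$, some $m$ locations lie in an interval of length $\Lambda_0\delta$.*
- *If $K=2$, then $\delta/\Lambda_0\le\theta_2-\theta_1\le\Lambda_0\delta$ and $|\mathrm{Im}(\alpha_1\bar\alpha_2)|\le\Lambda_0\delta$.*

In Sections IV-B to IV-D, $K=2$ or $K\ge5$.

### B. Coordinates for a cluster

The *cluster* consists of the $m$ close targets, or of both targets if $K=2$. For even $K\ge6$, the remaining target is $(\theta_o,\alpha_o)$. In the other cases, all terms involving it are omitted. With sums over the cluster, define

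$$
A=\sum\alpha_k,\quad \vartheta=\mathrm{Re}\frac{\sum\alpha_k\theta_k}{A},\quad \nu_j=\frac{\sum\alpha_k(\theta_k-\vartheta)^j}{A},\quad \zeta_k=\frac{\theta_k-\vartheta}\delta,\quad \tau=\sum\zeta_k .
$$

Note that $\mathrm{Re}\,\nu_1=0$. We describe the scene by $\tau$ and a vector $\mathbf v\in\mathbb R^{3K-1}$ that the sensor measures accurately.

*1) The case $K\ge5$:* Let

$$
\mathbf v=(A,\vartheta,\mathrm{Im}\,\nu_1,\nu_2,\dots,\nu_{r-1},\alpha_o,\theta_o),
$$

and let $\bar{\mathbf v}$ be the same vector with $\bar\nu_j=\nu_j/\delta^j$ in place of $\nu_j$. The bar on $\nu_j$ and $\mathbf v$ denotes rescaling. The real polynomial $p(x)=\prod(x-\zeta_k)=x^m-\tau x^{m-1}+\cdots$ satisfies Prony's equations

$$
\sum\alpha_k\,p(\zeta_k)\,\zeta_k^{\,l}=0,\qquad l\ge0. \tag{4}
$$

The equations with $l<(m-1)/2$ involve only moments of order below $r$. Their real and imaginary parts form a square linear system for the $m-1$ lowest coefficients of $p$. Its determinant $\Xi_0$ is invariant under translation, so it is a polynomial in the gaps of $\boldsymbol\zeta$ and the real and imaginary parts of the gains.

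This polynomial is not zero. Take $(m-1)/2$ gains equal to $1$, as many equal to $\mathrm i$, and the last equal to $0$. A solution of the homogeneous system is then a polynomial of degree at most $m-2$ with $m-1$ roots, so it vanishes.

Put $\Xi=\Xi_0|A|^2\prod_{j<k}(\zeta_k-\zeta_j)$. Where $\Xi\ne0$, the pair $(\bar{\mathbf v},\tau)$ smoothly determines $p$, its roots, and then the gains. It is therefore a coordinate system. For fixed $\bar{\mathbf v}$, the polynomial $p$ is affine in $\tau$. Equation (4) with $l=(m-1)/2$ then gives

$$
A\bar\nu_r=\gamma_0+\tau\gamma_1,
$$

where $\gamma_0,\gamma_1$ are rational in the real coordinates of $(A,\bar\nu_1,\dots,\bar\nu_{r-1})$. Define

$$
F(\mathbf v)=A\sum_{j<r}\nu_j\psi_j(\vartheta)+\alpha_o\psi(\theta_o),\qquad \mathbf a_i=\gamma_i\psi_r(\vartheta)\quad(i=0,1).
$$

Let $p_\infty(\bar{\mathbf v},\tau)$ be the density, in these coordinates, of the product of three measures: $K!f(\vartheta)^mf(\theta_o)\,d\vartheta\,d\theta_o$, Lebesgue measure on the gaps of $\boldsymbol\zeta$, and the law of the gains.

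Let $\Omega_\Lambda$ be the set where all $|\alpha_k|$ and $|\zeta_k|$ are at most $\Lambda$, and each of the following is at least $1/\Lambda$: $|\Xi|$, $|\alpha_o|$, $|\vartheta-\theta_o|$, and the distances of $\vartheta$ and $\theta_o$ from the complement of $\Theta$.

*2) The case $K=2$:* Let $\mathbf v=(A,\vartheta,\mathrm{Im}\,\nu_1,\mathrm{Re}\,\nu_2)$ and $\bar{\mathbf v}=(A,\vartheta,\eta,b)$, where $\eta=\mathrm{Im}\,\nu_1/\delta^2$ and $b=\mathrm{Re}\,\nu_2/\delta^2$. By (4),

$$
p(x)=x^2-\tau x-b,\qquad \nu_2=\delta^2b+\mathrm i\sigma\tau\eta,\qquad \nu_3=\sigma\tau b+\mathrm i\sigma\delta\eta(\tau^2+b).
$$

With $g=\sqrt{\tau^2+4b}$, we have $\zeta_{1,2}=(\tau\mp g)/2$ and $\alpha_2/A=(\mathrm i\delta\eta-\zeta_1)/g$. Changing variables, the prior density of $(\bar{\mathbf v},\tau)$ is

$$
\delta^2\,\frac{2f(\theta_1)f(\theta_2)|A|^2}{\pi^2g^3}\exp\Big(-|A|^2\,\frac{\tau^2+2b+2\delta^2\eta^2}{g^2}\Big). \tag{5}
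$$

Let $p_\infty$ be the limit of $\delta^{-2}$ times (5) as $\delta\to0$. Define

$$
F(\mathbf v)=A\big[\psi+\nu_1\psi_1+(\mathrm{Re}\,\nu_2)\psi_2\big](\vartheta),\qquad \mathbf a_0=\mathbf 0,\qquad \mathbf a_1=A\big[\mathrm i\eta\psi_2+b\psi_3\big](\vartheta).
$$

Let $\Omega_\Lambda$ be the set where $|A|,|\eta|,|b|,|\tau|\le\Lambda$, while $|A|$, $g$ and the distance of $\vartheta$ from the complement of $\Theta$ are at least $1/\Lambda$.

*3) Common properties:* In the coordinates $(\bar{\mathbf v},\tau)$, the sets $\Omega_\Lambda$ do not depend on $\sigma$, and they increase to a set of full measure. All denominators in the coordinate change and its inverse are at least $\Lambda^{-C}$ on $\Omega_\Lambda$. Hence, for large $\Lambda$, the functions $\boldsymbol\zeta,\mathbf a_0,\mathbf a_1,p_\infty$ and their local Lipschitz constants are at most $\Lambda^C$ there. By the inverse function theorem, a $\Lambda^{-C}$-neighborhood of $\Omega_\Lambda$ lies in $\Omega_{2\Lambda}$.

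Now take $\Lambda=\sigma^{-\epsilon}$ with $\epsilon$ small. On $\Omega_{2\Lambda}$, Taylor's formula and the Lipschitz property of $f$ give

$$
\sigma^{-1}\mu(\psi)=\sigma^{-1}F(\mathbf v)+\mathbf a_0+\tau\mathbf a_1+O(\delta\Lambda^C), \tag{6}
$$

$$
\text{prior density of }(\bar{\mathbf v},\tau)=\sigma^\beta\delta^{-2}\big[p_\infty+O(\delta\Lambda^C)\big]. \tag{7}
$$

The derivative of $F$ is within $O(\delta\Lambda^C)$ of its value at $\nu_1=\nu_2=\dots=0$. The range of the latter is the real subspace

$$
\mathcal V=\begin{cases}\sum_{j<r}\mathbb C\psi_j(\vartheta)+\mathbb C\psi(\theta_o)+\mathbb R\alpha_o\psi_1(\theta_o),&K\ge5,\\ \mathbb C\psi(\vartheta)+\mathbb C\psi_1(\vartheta)+\mathbb RA\psi_2(\vartheta),&K=2.\end{cases}
$$

Both derivatives have least singular value at least $\Lambda^{-C}$. This follows from Lemma 2, applied to polynomials multiplied by smooth cutoffs of width $c/\Lambda$.

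### C. Reduction to a scalar experiment

*1) Both scenes lie in $\Omega_{\Lambda/2}$:* Apply Lemma 3 with $\epsilon_0$ much smaller than $\epsilon$. Consider scenes with the property in that lemma and with gains at most $L$. Those outside $\Omega_{\Lambda/2}$ have probability at most

$$
\sigma^\beta\delta^{-2}\Lambda_0^C\Lambda^{-c}. \tag{8}
$$

Indeed, for $K\ge5$, one of $|A|$, $|\Xi|$, $|\alpha_o|$ or the distances defining $\Omega_{\Lambda/2}$ must be below $\Lambda^{-c}$. We then use the standard sublevel estimate [12]: for a fixed nonzero polynomial, the part of a ball of radius $\Lambda_0$ where its modulus is at most $t\le1$ has volume at most $C\Lambda_0^Ct^c$.

For $K=2$, either $\vartheta$ is near an endpoint or $|A|\le\Lambda^{-c}$. Given $A$, the condition on $\mathrm{Im}(\alpha_1\bar\alpha_2)=\mathrm{Im}(\alpha_1\bar A)$ has probability at most $C\Lambda_0\delta/|A|$. Integration gives (8).

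Multiplying (8) by $h^2\le\Lambda_0^2\delta^2$ shows that, outside a negligible event, both scenes lie in $\Omega_{\Lambda/2}$. Their clusters then carry the same indices. By (3) and Lemma 2 with cutoffs, the moments of the two clusters differ by at most $\sigma\Lambda^C$, and so do those of the remaining targets. Therefore

$$
|\mathbf v-\mathbf v'|\le\sigma\Lambda^C. \tag{9}
$$

*2) Cells:* Partition $\mathbf v$-space by a uniformly shifted grid of cubes of side $\sigma\delta^{-1/2}$. In the coordinates $\bar{\mathbf v}$, all sides are at most $\delta^{1/2}$. To the cube with center $\mathbf v_0$, associate the cell

$$
\mathcal C=\text{cube}\times\{\tau:(\bar{\mathbf v}_0,\tau)\in\Omega_\Lambda\}.
$$

The cells are disjoint, cover $\Omega_{\Lambda/2}$, and lie in $\Omega_{2\Lambda}$. By (9), the grid separates $\mathbf v$ from $\mathbf v'$ with probability at most $\delta^{1/2}\Lambda^C$. By (7), $\Omega_{\Lambda/2}$ has prior mass at most $\sigma^\beta\delta^{-2}\Lambda^C$. Thus the event $\mathcal E$ that $s$ and $s'$ share no cell is negligible, on average over the shift.

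Let $\mathrm{risk}(\mathcal C)=\inf_{\hat{\boldsymbol\theta}}\mathbb E[|\boldsymbol\theta-\hat{\boldsymbol\theta}|^2;s\in\mathcal C]$. Then

$$
\sum_{\mathcal C}\mathrm{risk}(\mathcal C)\le\mathrm{mmse}(N\mathbf Q)\le\sum_{\mathcal C}\mathrm{risk}(\mathcal C)+K\,\mathbb E[h^2;\mathcal E]. \tag{10}
$$

The first inequality is immediate. For the second, write

$$
\mathrm{risk}(\mathcal C)=\frac12\int\!\!\iint_{\mathcal C\times\mathcal C}|\boldsymbol\theta-\boldsymbol\theta'|^2\,\frac{p(\mathbf z,s)\,p(\mathbf z,s')}{p(\mathbf z,\mathcal C)}\,ds\,ds'\,d\mathbf z ,
$$

where $p$ denotes joint densities. Replacing the denominator by the larger $p(\mathbf z)$ gives the contribution of $\{s,s'\in\mathcal C\}$ to the MMSE.

*3) The risk of one cell:* On a cell, $\boldsymbol\theta$ ranges over a set of diameter at most $\delta\Lambda^C$. Estimates may be confined to its convex hull. A change in the joint measure thus changes the risk by at most $\delta^2\Lambda^C$ times its total variation.

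Freeze $p_\infty$, $\mathbf a_0$, $\mathbf a_1$ and $\boldsymbol\theta$ at $\mathbf v=\mathbf v_0$, and linearize $F$ there, with derivative $\mathbf B$. By (6) and (7), this changes the normalized prior density, the mean of $\mathbf z$, and $\boldsymbol\theta/\delta$ by $O(\delta^{1/2}\Lambda^C)$. After a known vector is subtracted, the observation becomes

$$
\mathbf B\mathbf u+\tau\mathbf a_1+\mathbf w,
$$

where $\mathbf u=(\mathbf v-\mathbf v_0)/\sigma$ is uniform on a cube of side $\delta^{-1/2}$ and independent of $(\tau,\mathbf w)$.

The component in the range of $\mathbf B$ is equivalent to $\mathbf u$ shifted by a vector of size at most $\Lambda^C(1+|\mathbf w|)$. Deleting this shift costs $O(\delta^{1/2}\Lambda^C)$ in relative total variation, and makes that component independent of $(\tau,\mathbf w)$. Within the same error, the orthogonal component is equivalent to the scalar observation

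$$
\tau\operatorname{dist}(\mathbf a_1,\mathcal V)+\mathcal N(0,\tfrac12). \tag{11}
$$

For fixed $\bar{\mathbf v}$, let $\varrho_\Lambda(\bar{\mathbf v})$ be the least integrated squared error in estimating $\boldsymbol\zeta(\bar{\mathbf v},\tau)$ from (11), under the measure $p_\infty1_{\Omega_\Lambda}\,d\tau$. We have shown that

$$
\mathrm{risk}(\mathcal C)=\sigma^\beta\operatorname{vol}(\text{rescaled cube})\big[\varrho_\Lambda(\bar{\mathbf v}_0)+O(\delta^{1/2}\Lambda^C)\big].
$$

The rescaled cubes with nonempty cells have total volume at most $\Lambda^C$. Averaging over the shift turns the sum over centers exactly into $D(\Lambda)=\int\varrho_\Lambda\,d\bar{\mathbf v}$. By (10), for every small $\epsilon>0$ there is $c>0$ such that

$$
\sigma^{-\beta}\,\mathrm{mmse}(N\mathbf Q)=D(\sigma^{-\epsilon})+O(\sigma^c). \tag{12}
$$

### D. The limiting constant

The function $D$ is non-decreasing and does not depend on $\sigma$. Applying (12) with $\epsilon$ and $2\epsilon$ gives $D(\Lambda^2)-D(\Lambda)=O(\Lambda^{-c})$. Summing along $\Lambda,\Lambda^2,\Lambda^4,\dots$ shows that $D(\infty)$ is finite and that $D(\infty)-D(\Lambda)=O(\Lambda^{-c})$.

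For each value of the observation, the integrated loss is a coercive function of the estimate and increases with $\Lambda$. Its minima therefore converge to the minimum of its limit. Hence $D(\infty)$ is the Bayes risk of (11) under the full measure $p_\infty$, with $\bar{\mathbf v}$ known. It is positive, because the posterior of $\tau$ has a density. It remains to show that $D(\infty)=d(\mathbf Q)$.

For odd $m\ge5$, consider the following experiment. The gains are i.i.d. $\mathcal{CN}(0,1)$. The gaps of $\zeta_1<\dots<\zeta_m$ have $m!$ times Lebesgue measure, and the points are translated so that $\mathrm{Re}(\sum\alpha_k\zeta_k/A)=0$. One observes

$$
\sum\alpha_k\zeta_k^j\quad(0\le j<r)\qquad\text{and}\qquad\sqrt\kappa\sum\alpha_k\zeta_k^r+\mathcal{CN}(0,1).
$$

Define $C_m$ as the least integrated squared error for $\boldsymbol\zeta$ when $\kappa=1$. Rescaling $\boldsymbol\zeta$ by $\kappa^{1/(2r)}$ shows that the risk for general $\kappa$ is $C_m\kappa^{-(m+1)/(2r)}=C_m\kappa^{-\lambda}$.

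In (11), $\operatorname{dist}(\mathbf a_1,\mathcal V)^2=|\gamma_1|^2\kappa$. Here $\kappa=\kappa_r(\vartheta)$ for odd $K$, and $\kappa=\tilde\kappa(\vartheta,\theta_o,\arg\alpha_o-\arg\gamma_1)$ for even $K$. Since $\arg\alpha_o$ is uniform and independent of the cluster, so is this phase difference. Conditioning on it and on $(\vartheta,\theta_o)$ leaves the experiment above. This proves (1) for $K\ge5$.

For $K=2$, define $C_2$ as the Bayes risk for $\boldsymbol\zeta$ under the measure $p_\infty/f(\vartheta)^2$ on $(A,\eta,b,\tau)$, given $(A,\eta,b)$ and $\tau|A|\sqrt{\eta^2+b^2}+\mathcal N(0,\frac12)$. Gram-Schmidt orthogonalization gives

$$
\operatorname{dist}(\mathbf a_1,\mathcal V)^2=|A|^2\big[\kappa_2(\eta+c_\vartheta b)^2+\kappa_3b^2\big]
$$

for a real number $c_\vartheta$. The density $p_\infty$ does not depend on $\eta$. Substitute

$$
\tau=\kappa_3^{-1/6}\tau^\circ,\qquad b=\kappa_3^{-1/3}b^\circ,\qquad \eta+c_\vartheta b=\kappa_2^{-1/2}\kappa_3^{1/6}\eta^\circ .
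$$

This produces the experiment defining $C_2$. It multiplies the measure by $\kappa_2^{-1/2}\kappa_3^{1/6}$ and the loss by $\kappa_3^{-1/3}$, which proves (1) for $K=2$.

### E. Three or four targets

The upper bound is in Lemma 3. For the lower bound, take separated intervals $I_1<\dots<I_{K-1}$ on which $f\ge c$. For $i=1,2$, consider scenes with a pair in $I_i$ and one target in each other interval.

Describe the pair by the coordinates in (5), with $\delta=1$, and require

$$
1\le|A|\le2,\qquad |\eta|\le\sigma,\qquad |\tau|\le g,\qquad \sigma\le g\le\sqrt\sigma .
$$

The echo of such a pair is $A\psi(\vartheta)+O(\sigma)$. By (5), these pairs have density at least $c\sigma\int_\sigma^{\sqrt\sigma}dg/g\ge c\sigma L$ in $(A,\vartheta)$, for $\vartheta$ in the middle half of $I_i$.

Both families thus imitate the same set of $(K-1)$-target scenes, up to a bounded change in the mean of $\mathbf z$. Their contributions to the density of $\mathbf z$ have a common part of mass at least $c\sigma L$. But $\theta_2\in I_1$ in the first family and $\theta_2\in I_2$ in the second. Every estimator therefore has MSE at least $c\sigma L$. ∎

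## V. Proof of Theorem 2

### A. Achievability

Let $\mathbf Q$ be feasible in (2), and put $\mathbf Q_\eta=(1-2\eta)\mathbf Q+\eta(P/M)\mathbf I$ for small $\eta>0$. As in [1], we confine the codewords to a set of almost constant covariance,

$$
\mathcal B=\{\mathbf x^N:(1-\eta)\mathbf Q_\eta\preceq\hat{\mathbf Q}\preceq(1+\eta)\mathbf Q_\eta\}.
$$

All its members satisfy the power constraint.

The extended Feinstein lemma [13, Thm. 20.7] states that, for any input law and any $\gamma>0$, there is a code of size $M_N$ in $\mathcal B$ with

$$
\varepsilon_N\,\mathbb P[\mathbf x^N\in\mathcal B]\le\mathbb P[\imath(\mathbf x^N;\mathbf y^N)\le\log\gamma]+M_N/\gamma ,
$$

where $\imath$ is the information density. Take i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf Q_\eta)$ inputs. By the law of large numbers, $\mathbb P[\mathbf x^N\in\mathcal B]\to1$, and every rate below $\log\det(\mathbf I+\mathbf H\mathbf Q_\eta\mathbf H^{\mathsf H})$ is attained with vanishing error.

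Every codeword has risk at most $\mathrm{mmse}(N(1-\eta)\mathbf Q_\eta)$. By Theorem 1 and Lemma 1,

$$
\limsup_N N^\lambda\xi_N\le[(1-\eta)(1-2\eta)]^{-\lambda}d(\mathbf Q).
$$

Letting $\eta\to0$ proves achievability.

### B. Converse

Let $(R,\Delta)$ be achievable, and take schemes as in Definition 1 with $\epsilon=\eta$. Cover the compact set $\{\mathbf Q\succeq0:\operatorname{tr}\mathbf Q\le P\}$ by finitely many balls of radius $\eta$ centered in it. Along a subsequence, one ball, with center $\mathbf Q^{(\eta)}$, contains the empirical covariances of a fixed fraction of the codewords.

These codewords satisfy $\hat{\mathbf Q}\preceq\mathbf S_\eta:=\mathbf Q^{(\eta)}+\eta\mathbf I$. Theorem 1 gives $d(\mathbf S_\eta)\le\Delta+\eta$. Fano's inequality and the Gaussian maximum entropy bound, applied to this subcode, give

$$
(1-\eta)(R-\eta)\le\log\det(\mathbf I+\mathbf H\mathbf S_\eta\mathbf H^{\mathsf H}).
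$$

Let $\eta\to0$ along a sequence on which $\mathbf S_\eta$ converges. The limit is feasible in (2) by lower semicontinuity, and its objective value is at least $R$. ∎

## VI. Case Studies

### A. JCAS with DoA estimation

For direction-of-arrival estimation with the half-wavelength arrays of [1], $[\Psi(\theta)]_{ij}=e^{\mathrm i\pi(i-j)\sin\theta}$. The entries include $T+M-1$ consecutive powers of $e^{\mathrm i\pi\sin\theta}$. By the confluent Vandermonde determinant, (A2) holds if $\Theta\subset(-\pi/2,\pi/2)$ and $T+M-1\ge2K$. With $T=M=16$, this covers $K\le15$.

For isotropic transmission, the chain rule shows that $\kappa_j$ is proportional to $\cos^{2j}\theta$. For odd $K\ge5$, the MSE constant is then proportional to $\int f^K\cos^{-(K+1)}\theta\,d\theta$. The corresponding single-target factor in [1] is $\int f\cos^{-2}\theta\,d\theta$.

### B. JCAS with OFDM

For ranging with $M\ge2K$ equally spaced subcarriers $\omega_n$ spanning $[-W,W]$, the response is $\Psi(\theta)=\operatorname{diag}(e^{-\mathrm i\omega_n\theta})$. Assumption (A2) holds if $\Theta$ is shorter than the unambiguous range. With subcarrier powers $q_n$,

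$$
\kappa_j=\frac1{(j!)^2}\min_{p\text{ monic},\ \deg p=j}\ \sum_nq_n|p(\omega_n)|^2 .
$$

This does not depend on $\theta$. For $K=2$ and odd $K\ge5$, the optimal power allocation at each rate is therefore independent of the prior.

Let $K\ge5$ be odd. The Chebyshev polynomial gives $\kappa_r\le4P(W/2)^{2r}/(r!)^2$. As the subcarriers become dense, this bound is approached by $r+1$ tones near $W\cos(j\pi/r)$, $0\le j\le r$, with power $P/(2r)$ at the two edges and $P/r$ elsewhere. This is the design of Kiefer and Wolfowitz [14] for the leading coefficient of a polynomial. By contrast, the two-edge allocation that maximizes single-target Fisher information has $d(\mathbf Q)=\infty$.

In the same limit, the minimizer for a flat allocation is the Legendre polynomial. Its $\kappa_r$ is smaller than the optimum by the factor $4(2r+1)\binom{2r}r^216^{-r}\le3$. On a frequency-flat user channel, operating at full capacity thus raises the asymptotic MSE by a factor of at most $3^{3/7}<1.61$.

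## VII. Conclusion

For independently placed targets with Gaussian gains, the localization MSE decays as a fractional power of the block-length. Under (A1) and (A2), we found this power for every $K\ge2$, and the exact rate-MSE trade-off for $K=2$ and $K\ge5$. The precise logarithmic factors for $K=3,4$ remain open. So does the case of targets with several coordinates, such as delay and angle together.

## Appendix A: Proof of Lemma 1

Each of $\kappa_j$ and $\tilde\kappa$ is an infimum of nonnegative linear functions of $\mathbf Q$. It is therefore concave, non-decreasing, upper semicontinuous and homogeneous of degree one. The functions $x^{-\lambda}$ and $x^{-1/2}y^{-1/6}$ are convex and decreasing in each argument. Composition and integration give the claims, with Fatou's lemma for semicontinuity. ∎

## Appendix B: Proof of Lemma 3 for $K\ge3$

In Appendices B to D, $a\lesssim b$ means $a\le CL^Cb$. We map $\Theta$ affinely into $[0,1/4]$, restrict to $\mathcal T$, and divide all gains by $L$. Then all gains have modulus at most $1$, each scene has Lebesgue density $\lesssim1$, and $\|\mu-\mu'\|\le C\sigma$.

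We discard the events that $h<\sigma$ or that either scene has a gap below $\sigma^2$. They contribute $O(\sigma^2)$ to $\mathbb Eh^2$. The *type* of $(s,s')$ records the dyadic ranges of $h$ and of the gaps within each scene. There are $\lesssim1$ types, so it suffices to treat each one separately.

### 1) The cluster tree

Merge the $2K$ locations, which are almost surely distinct. At *depth* $u\ge0$, join neighbors that are less than $e^{-u}$ apart, and call the resulting blocks *groups*. A group $I$ has $n_I$ points of $\boldsymbol\theta$ and $n_I'$ points of $\boldsymbol\theta'$. The notation $\int\sum_I$ means a sum over the groups at depth $u$, integrated over $u\ge0$.

Let $U$ be the first depth at which some group has $n_I\ne n_I'$. Then $e^{-U}$ is the longest gap with unequal numbers of points from the two scenes on its left. Hence $e^{-U}\le h\le2Ke^{-U}$.

Call $I$ *active* if $u<U$ or $n_I\ge2$. Put $\ell_k=\min\{h,\min_{j\ne k}|\theta_j-\theta_k|\}$. The group of $\theta_k$ is active up to depth $\log(1/\ell_k)+O(1)$.

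For integers $t\ge0$, define

$$
\Gamma(t)=\Big\lfloor\frac{(t-1)^2}4\Big\rfloor=\min_{i+j=t}\Big[\binom i2+\binom j2\Big],
$$

and interpolate linearly. Then $\Gamma(t+1)-\Gamma(t)=\lfloor t/2\rfloor$ at integers, and $\Gamma(2j)=j(j-1)$. The function is convex, and linear on each $[2j,2j+2]$.

For $\mathbf t\in\{0,1,2,3\}^K$, put $t_I=\sum_{\theta_k\in I}t_k$ and

$$
\Phi(\mathbf t)=L\sum_kt_k-\int\sum_{I\text{ active}}\Gamma(t_I).
$$

From now on, $\mathbf t$ maximizes $\Phi$ subject to $\sum_kt_k\le3K-1$, and $V=e^{-\Phi(\mathbf t)}\prod_k\ell_k$. Define primed activity, $\mathbf t'$ and $V'$ by exchanging the scenes.

The type determines the grouping of $\boldsymbol\theta$ and the activity of its groups, except at a set of depths of bounded measure. It thus determines $V$, and likewise $V'$, up to constant factors.

**Lemma 4.** *For a pair $(s,s')$ as above, the scenes $s''$ with $|\alpha''_k-\alpha_k|\le1$, $|\theta''_k-\theta_k|\le\ell_k/100$ and $\|\mu''-\mu\|\le\sigma$ have volume at least $cV$.*

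The proof is in Appendix C.

### 2) From probability to volume

Fix a type, with $h\in[h_0,2h_0)$. Divide location space into cubes of side $h_0/8$. A *box* $\mathcal B$ consists of the scenes in one cube whose gaps lie in the prescribed ranges and whose gains are at most $1$. Its enlargement $\mathcal B^+$ doubles the cube about its center, widens each gap range by a factor of two, and allows gains up to $2$. Define boxes $\mathcal B'$ for $s'$ in the same way. If $\mathcal B\times\mathcal B'$ meets the type, then $h\asymp h_0$ throughout $\mathcal B^+\times\mathcal B'^+$.

Divide the moment space $\mathbb C^{2K}$ into cubes $q$ of side $\sigma$. Let $\mathsf v$ be the volume of the scenes in $\mathcal B^+$ whose moment vector is within $(C+1)\sigma$ of $q$. Define $\mathsf v'$ similarly.

Consider the event that the pair has the fixed type, lies in $\mathcal B\times\mathcal B'$, and has $\mu(\mathbf e)\in q$. Its probability is $\lesssim\min(\mathsf v,\mathsf v')$. If the event is nonempty, Lemma 4 gives $\mathsf v\ge cV$ and $\mathsf v'\ge cV'$. Its probability is then $\lesssim\mathsf v\mathsf v'/\sqrt{VV'}$. The enlarged sets have bounded overlap, so summing gives

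$$
\mathbb P[\text{type}]\lesssim\frac{\operatorname{vol}\{(s,s')\text{ of the enlarged type}:\ \|\mu-\mu'\|\le C\sigma\}}{\sqrt{VV'}}. \tag{13}
$$

Split this volume according to the interleaving of the two scenes and the dyadic ranges of the $2K-1$ merged gaps. Since $V,V'\ge\sigma^C$, merged gaps below a large fixed power of $\sigma$ contribute $O(\sigma^2)$ to (13). Only $\lesssim1$ classes remain. Take the class with the largest contribution, and use the tree of one of its members from now on. The locations in this class have volume at most

$$
C\exp\Big(-\int\sum_I(n_I+n_I'-1)\Big). \tag{14}
$$

Next fix the locations, and let $\mathcal S$ be any subset of the $2K$ points. The first $|\mathcal S|$ moments of $\mu-\mu'$ depend on the gains in $\mathcal S$ through a Vandermonde matrix, up to signs. The admissible gains therefore have volume at most

$$
\frac{C\sigma^{2|\mathcal S|}}{\prod_{\{x,x'\}\subset\mathcal S}|x-x'|^2}\asymp\exp\Big(-2|\mathcal S|L+\int\sum_I\Gamma(2|\mathcal S\cap I|)\Big). \tag{15}
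$$

This bound extends to fractional subsets. Give the sorted points weights $p_i\in[0,1]$, and lay intervals of these lengths end to end. Select the points whose intervals meet a uniformly shifted copy of $\mathbb Z$. Then $|\mathcal S\cap I|$ has mean $p_I=\sum_{i\in I}p_i$ and always equals $\lfloor p_I\rfloor$ or $\lceil p_I\rceil$. Averaging the exponent shows that (15) holds with $\sum_ip_i$ and $p_I$ in place of $|\mathcal S|$ and $|\mathcal S\cap I|$.

### 3) Choice of weights

At depth $U$, some balanced group splits into pieces, one with $n_I>n_I'$ and another with $n_I<n_I'$. A group with an excess always passes an excess of the same sign to one of its pieces. Following these pieces down the tree, we reach one point of $\boldsymbol\theta$ and one of $\boldsymbol\theta'$. Mark them. For $u<U$, they lie in the same group, called the *main* group and indexed by $*$.

Give $\theta_k$ the weight $t_k/4$ and $\theta_k'$ the weight $t_k'/4$, and add $1/4$ at each marked point. Combining (13), (14) and (15),

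$$
\mathbb P[\text{type}]\lesssim\sigma^2+\exp\Big(-L-\int\sum_IE_I\Big),
$$

where, dropping the index $I$ on the right,

$$
E_I=n+n'-1-\Gamma(2p)-\tfrac12\big(n-\Gamma(t)\big)1_{\text{active}}-\tfrac12\big(n'-\Gamma(t')\big)1_{\text{active}'} .
$$

A single point has $E_I=0$. An inactive group has $\Gamma(t)\le n$, so every group satisfies

$$
E_I\ge\frac{n+n'}2-1-\Big[\Gamma(2p)-\frac{\Gamma(t)+\Gamma(t')}2\Big].
$$

For groups with at least two points, we bound the bracket by convexity.

- With no marked point, $2p=(t+t')/2$, and the bracket is at most $0$.
- In the main group, $2p=(t+1+t'+1)/2$, and the bracket is at most $(\lfloor t/2\rfloor+\lfloor t'/2\rfloor)/2$.
- With one marked point, suppose by symmetry that $n>n'$. Then $2p=(t+t'+1)/2$, and the bracket is at most $\lfloor t'/2\rfloor/2\le\lfloor3n'/2\rfloor/2$. We have $n+n'-2\ge\lfloor3n'/2\rfloor$: for $n'\ge1$ the left side is at least $2n'-1$, and for $n'=0$ we have $n\ge2$. Hence $E_I\ge0$.

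In particular, $E_I\ge0$ at all depths beyond $U$. Discarding types of probability $\lesssim\sigma^2$, we obtain

$$
\mathbb P[\text{type}]\lesssim\exp\Big(-L-\int_0^U\Big[\sum_I(n_I-1)-\frac{\lfloor t_*/2\rfloor+\lfloor t_*'/2\rfloor}2\Big]du\Big). \tag{16}
$$

The prior alone gives $\mathbb P[\text{type}]\lesssim\exp(-\int\sum_I(n_I-1)_+)$, and the same bound with $n_I'$. Take the geometric mean of (16) and these two bounds, with weights $a$, $(1-a)/2$ and $(1-a)/2$, where $a\in[0,1]$. This gives

$$
h_0^2\,\mathbb P[\text{type}]\lesssim e^{-(Z_a+Z_a')/2},\qquad Z_a=aL+\int_0^U\big(n_*+1-a\lfloor t_*/2\rfloor\big)du+(1-a)S. \tag{17}
$$

Here $S=\int\sum_{I\text{ not main}}(n_I-1)_+$, and $Z_a'$ is the primed analogue.

### 4) An exchange argument

Put $r_n=\lfloor(3n-1)/2\rfloor$, so that $r_m=r$. Call a group *full* if $t_I=3n_I$. A main group that is not full has $\lfloor t_*/2\rfloor\le r_{n_*}$. A full one has $n_*\le K-1$, since $\sum_kt_k<3K$.

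Suppose that the main group first becomes full at depth $u_0<U$. It stays full up to depth $U$. Some point $\theta_j$ with $t_j\le2$ leaves it at depth $u_0$. Let $J$ denote the group of $\theta_j$, and let $\theta_k$ be a point that stays in the main group until depth $U$.

Moving one unit from $t_k$ to $t_j$ cannot increase $\Phi$. Before depth $u_0$, the move changes no $t_I$. Afterwards, it raises $\Gamma(t_J)$ by at most $r_{n_J}$, and it lowers $\Gamma(t_*)$ by $r_{n_*}$. Hence

$$
\int_{u_0}^\infty r_{n_J}1_{J\text{ active}}\,du\ge\int_{u_0}^Ur_{n_*}\,du .
$$

Now $r_1=1$ and $r_n\le2(n-1)$ for $n\ge2$, and an active group beyond depth $U$ has $n\ge2$. Subtracting $U-u_0$ from both sides gives

$$
2S\ge\int_{u_0}^U(r_{n_*}-1)\,du .
$$

Consequently $Z_a\ge aL+\int_0^Uw\,du$, where, with $n=n_*(u)$,

$$
w=\begin{cases}n+1-ar_n,&\text{main group not full},\\ n+1-a\lfloor3n/2\rfloor+\frac12(1-a)(r_n-1),&\text{main group full}.\end{cases}
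$$

### 5) The dominant type

Set $a=\beta=2(m+1)/(3m-1)$, so that $1-\beta=(m-3)/(3m-1)$. There are three cases.

- **Odd $n$.** Here $w\ge n+1-\beta r_n$. This is zero for $n=m$ and positive for $n<m$.
- **Even $n$, not full.** Here $n\le m+1$, so $(n+1)/r_n\ge2(m+2)/(3m+1)\ge\beta$. The last inequality is strict for $m\ge5$.
- **Even $n$, full.** Here $n\le m-1$ and $n+1-3\beta n/2=1-4n/(3m-1)$. For $n=2$ this is nonnegative, and positive if $m\ge5$. For $n\ge4$ it is at least $-(1-\beta)$, while the last term of $w$ is at least $2(1-\beta)>0$.

Thus $Z_\beta,Z'_\beta\ge\beta L$. For $K\in\{3,4\}$ we have $\beta=1$, and (17) proves the lemma.

For $m\ge5$, we have $\beta<1$, and $w>0$ whenever $n\ne m$. Choose $c_1>0$ so small that $w\ge c_1$ for $n\ne m$ and both values $a=\beta\pm c_1$. For $n=m$, we have $w\ge(\beta-a)r$. Let $U_1$ be the length of the interval of depths on which $n_*=n_*'=m$. With the better choice of sign,

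$$
Z_a,\ Z_a'\ \ge\ \beta L+c_1|L-rU_1|+c_1(U-U_1).
$$

The type is therefore negligible unless $U_1\ge L/r-\epsilon_0L/2$. In that case $h\le Ce^{-U_1}$, and both scenes have $m$ points in an interval of length $Ce^{-U_1}$. Up to a constant factor, these bounds hold for every pair of the type. Since $Ce^{-U_1}\le\Lambda_0\delta$ for small $\sigma$, the lemma follows. ∎

## Appendix C: Proof of Lemma 4

*1) Linearizing coordinates:* Write $\sum_k\alpha_k/(x-\theta_k)=q/p$ with $p=\prod_k(x-\theta_k)$, and likewise $q''/p''$ for $s''$. There are unique $\rho_k\in\mathbb R$ and $\chi_k\in\mathbb C$ such that

$$
\frac{p''}p=1-\sum_k\frac{\ell_k\rho_k}{x-\theta_k},\qquad \frac{q''}p=\sum_k\frac{\alpha_k+\chi_k}{x-\theta_k}.
$$

Partial fractions give the exact identity

$$
\frac{q''p-qp''}{p^2}=\sum_k\Big[\frac{\tilde\chi_k}{x-\theta_k}+\frac{\alpha_k\ell_k\rho_k}{(x-\theta_k)^2}\Big],\qquad 
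\tilde\chi_k=\chi_k+\sum_{j\ne k}\frac{\alpha_j\ell_k\rho_k+\alpha_k\ell_j\rho_j}{\theta_k-\theta_j}. \tag{18}
$$

Since $\ell_j,\ell_k\le|\theta_k-\theta_j|$, the linear change from $(\boldsymbol\chi,\boldsymbol\rho)$ to $\mathbf y=(\tilde{\boldsymbol\chi},\boldsymbol\rho)\in\mathbb R^{3K}$ is bounded, with bounded inverse.

The first $2K$ Laurent coefficients of (18) at infinity form the vector

$$
\mathbf J\mathbf y=\sum_k\big[\tilde\chi_k\,\mathbf e(\theta_k)+\rho_k\alpha_k\ell_k\,\dot{\mathbf e}(\theta_k)\big],
$$

where $\dot{\mathbf e}$ is the derivative of $\mathbf e$. Those of $(q''p-qp'')/(pp'')$ form $(\mu''-\mu)(\mathbf e)$. Both denominators are monic of degree $2K$ with bounded roots. Each vector is thus related to the coefficients of the common numerator by a bounded triangular matrix with unit diagonal. It follows that

$$
\|\mu''-\mu\|\asymp|\mathbf J\mathbf y|. \tag{19}
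$$

Let $(\boldsymbol\chi,\boldsymbol\rho)$ range over a small complex polydisc whose radius depends only on $K$. By Rouché's theorem, $p''$ has exactly one root in each disc $|x-\theta_k|<\ell_k/3$. This root is real when $\boldsymbol\rho$ is real. Integrating $q''/p''$ around the disc shows that $\alpha_k''$ is bounded.

Hence the map

$$
\mathbf y\mapsto\big(\alpha_k''-\alpha_k,\ (\theta_k''-\theta_k)/\ell_k\big)_k
$$

is holomorphic and uniformly bounded. By (18), its derivative at zero is the identity. Cauchy's estimates make it uniformly bi-Lipschitz on a ball $|\mathbf y|\le c$. With (19), the volume in the lemma is at least

$$
c\,\det(\mathbf I+\sigma^{-2}\mathbf J^{\mathsf T}\mathbf J)^{-1/2}\prod_k\ell_k , \tag{20}
$$

where $\mathbf J$ is viewed as a real matrix with three columns for each target.

*2) One column can be dropped:* The determinant in (20) equals $\sum_{\mathcal A}\sigma^{-2|\mathcal A|}\operatorname{vol}(\mathbf J_{\mathcal A})^2$. The sum runs over sets $\mathcal A$ of columns, and $\operatorname{vol}$ is the volume they span.

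The scene $s'$ has coordinates $\mathbf y'$ with $|\mathbf J\mathbf y'|\le C\sigma$. Also $|\mathbf y'|\ge c$, since otherwise $|\theta_k'-\theta_k|<\ell_k/3<h$ for all $k$. The least singular value of $\mathbf J$ is therefore at most $C\sigma$. So the term with all $3K$ columns is at most a constant times the sum of the terms with $3K-1$ columns.

*3) Volumes of columns:* Suppose that $\mathcal A$ contains $\tilde t_k$ columns of target $k$. Map each column $\mathbf j\in\mathbb C^{2K}$ to $(\mathbf j,\mathbf 0)+(\mathbf 0,\bar{\mathbf j})$, where the bar denotes conjugation. The Hermitian Gram matrix of the images is twice the real Gram matrix of the columns. Expanding their wedge product bounds $\operatorname{vol}(\mathbf J_{\mathcal A})$ by a sum, over splittings $\mathcal A=\mathcal A_1\sqcup\mathcal A_2$, of products of two complex volumes.

By Cauchy's formula, each column of target $k$ is an average of bounded multiples of $\mathbf e(x)$ over $|x-\theta_k|=\ell_k$. Moreover,

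$$
|\mathbf e(x_1)\wedge\dots\wedge\mathbf e(x_n)|\le C\prod_{i<j}|x_i-x_j|,
$$

because every minor is divisible by the Vandermonde determinant. Two columns in the same part of the splitting thus contribute a factor $C|\theta_j-\theta_k|$ if they belong to different targets $j,k$. They contribute $C\ell_k$ if both belong to target $k$.

In either case the factor is at most $Ce^{-u}$, where $u$ is the depth up to which the two columns share an active group. Under any splitting, at least $\Gamma(\tilde t_I)$ pairs of columns from a group $I$ fall in the same part. Therefore

$$
\sigma^{-|\mathcal A|}\operatorname{vol}(\mathbf J_{\mathcal A})\le Ce^{\Phi(\tilde{\mathbf t})}.
$$

For $|\mathcal A|\le3K-1$, the right side is at most $Ce^{\Phi(\mathbf t)}$. Substituting in (20) proves the lemma. ∎

## Appendix D: Proof of Lemma 3 for $K=2$

We use the normalization of Appendix B. Let $g=\theta_2-\theta_1$ and $g'=\theta'_2-\theta'_1$, and assume by symmetry that $g\ge g'$. Put

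$$
a=\min_k|\alpha_k|,\qquad \varsigma=|\sin\arg(\alpha_1/\alpha_2)|,\qquad \phi(x)=(x-\theta_1')(x-\theta_2'),\qquad b_k=\phi(\theta_k)\in\mathbb R .
$$

Applying $\mu-\mu'$ to $\phi$ and to $(x-\theta_j)\phi$ gives $|\alpha_1b_1+\alpha_2b_2|\le C\sigma$ and $g|\alpha_kb_k|\le C\sigma$. Since the $b_k$ are real, it follows that

$$
a(\varsigma+g)\max_k|b_k|\le C\sigma .
$$

Let $y$ be the distance between the midpoints of the two pairs. Then $h=y+(g-g')/2$, and

$$
\max_k|b_k|=y^2+gy+\frac{g^2-g'^2}4\ge h\Big(y+\frac g2\Big)\ge\frac12h\max(h,g).
$$

Thus $a(\varsigma+g)\le\rho$, where $\rho=C\sigma/(h\max(h,g))$.

Fix the dyadic ranges of $h$ and $g$. Integrating $\min\{1,\rho^2/(\varsigma+g)^2\}$ over the relative phase, the gains that satisfy this inequality and $\varsigma\ge\varsigma_0$ have volume at most $C\min\{\rho,\rho^2/(g+\varsigma_0)\}$. The gap has probability $O(g)$. Since $\sigma=\delta^3$, the contribution to $\mathbb Eh^2$ is

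$$
\lesssim\delta^4\min\Big\{\frac{\min(h,g)}\delta,\ \frac{\delta^2}{\max(h,g)^2}\cdot\frac g{g+\varsigma_0}\Big\}.
$$

Recall that $\delta^4=\sigma^\beta$, and put $\Lambda_1=\Lambda_0^{1/11}$. Taking first $\varsigma_0=0$ and then $\varsigma_0=\Lambda_1^4\delta$ shows that, outside a negligible event,

$$
h,g\in[\delta/\Lambda_1,\Lambda_1\delta],\qquad \varsigma\le\Lambda_1^4\delta .
$$

Among these scenes, those with $a<\Lambda_1^{-4}$ have probability $\lesssim\Lambda_1^{-3}\delta^2$, so they are negligible too. This proves the claim for $s$.

To transfer it to $s'$, write $\mu_j=\mu(x^j)$ and note that

$$
\mu_0\mu_2-\mu_1^2=\alpha_1\alpha_2g^2,\qquad \mathrm{Im}(\mu_1\bar\mu_0)=g\,\mathrm{Im}(\alpha_2\bar\alpha_1).
$$

Each quantity differs from its primed version by $O(\delta^3)$. The first has modulus at least $\Lambda_1^{-10}\delta^2$, so $g'\ge c\Lambda_1^{-5}\delta$. The second has modulus at most $\Lambda_1^5\delta^2$, so $|\mathrm{Im}(\alpha_2'\bar\alpha_1')|\le C\Lambda_1^{10}\delta$. Undoing the normalization costs a factor $O(L^2)$, which is absorbed in $\Lambda_0=\Lambda_1^{11}$. ∎
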